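# The Over-Relaxed Gauss-Seidel Procedure for Discounted Games with Controlled Drift: Young's Rate, up to Logarithms, at Every Noise Level

Claude

*Autonomous unpublished manuscript*

Abstract— **Take the Markov chain approximation, with mesh $h$, of a discounted zero-sum game on a torus, possibly with a regular absorbing boundary. The players control the drift. The covariance is $\nu$ times a fixed, uncontrolled, Lipschitz, positive definite matrix. The usual bound for value iteration is of order $(\nu+h)/h^2$ sweeps per digit of accuracy. We prove that the Gauss-Seidel procedure with one suitable constant relaxation parameter needs only order $1/h$, times a power of $\log(2/\max\{\nu,h\})$. The result is global, holds for every fixed ordering of the states, and is uniform in $0\le\nu\le1$. The drift need not be small, and no convexity is assumed. Both the rate and the admissible range of the parameter are sharp in the worst case, apart from the logarithm. For fixed positive noise, order $1/h$ is also proved for optional stopping and for the ergodic cost.**

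Key words. Stochastic games, Gauss-Seidel procedure, over-relaxation, Markov chain approximation, small noise

## I. Introduction

Two players control a Markov chain on the states $1,\dots,N$. At state $i$ the minimizer picks $u_i$ and the maximizer picks $v_i$, each from a compact set. The cost is $k_i(u_i,v_i)$, and the next state is $j$ with probability $p_{ij}(u_i,v_i)$. These functions are continuous. Discounting is included in the $p_{ij}$, and self-transitions have been eliminated, so that $p_{ii}=0$. Set

$$T_i(C)=\sup_{v_i}\inf_{u_i}\Big[\sum_jp_{ij}(u_i,v_i)C_j+k_i(u_i,v_i)\Big].$$

The proofs are unchanged if the sup and inf are interchanged or the controls are randomized.

The minimizer may stop and pay $g_i^+$, and the maximizer may stop and receive $g_i^-\le g_i^+$. The values $g_i^\pm=\pm\infty$ mean that stopping is not allowed. The states where $g_i^-=g_i^+$ form the absorbing boundary $\partial$. With $\Pi_i$ the projection onto $[g_i^-,g_i^+]$, the value solves $\bar C_i=\Pi_iT_i(\bar C)$.

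The over-relaxed, or accelerated, Gauss-Seidel procedure starts from any $C^0$ with $g^-\le C^0\le g^+$ and computes, for $i=1,\dots,N$ in turn,

$$C_i^{n+1}=\Pi_i\big[(1-\omega)C_i^n+\omega T_i(C_1^{n+1},\dots,C_{i-1}^{n+1},C_i^n,\dots,C_N^n)\big].\tag{1.1}$$

We describe $\omega\in(0,2)$ by $\varepsilon=1/\omega-1/2$, so that small $\varepsilon$ means $\omega$ close to 2.

Kushner [15] proved convergence for discounted games when $\omega=1$. His argument bounds the error by products of transition matrices, and does not quantify the gain over the Jacobi procedure. For symmetric linear problems the large gain comes from taking $\omega$ near 2. Young [19] showed that this reduces $h^{-2}$ sweeps to $h^{-1}$, and Kahan [13] removed the restriction on the ordering for Stieltjes matrices. Kushner and Kleinman [18] proposed the same device for control problems; see also [17, Chapter 6]. But for $\omega>1$ the procedure is not monotone, and a game has no energy for it to minimize.

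We know of no earlier proof of Young's rate when the transition probabilities are controlled. Cryer [5] treats quadratic programs, where there is an energy. Calder and Yezzi [4] prove rates for a related damped wave equation for convex variational problems. The accelerated rates of [2], [11] are for the evaluation of a fixed policy, and [2] lists convergence of accelerated value iteration on broad classes of control problems as open. Even for linear convection-diffusion equations, the parameter is commonly chosen by freezing the coefficients [3], and rate analyses such as [9] use separability.

**The model.** On the $d$-dimensional unit torus, let

$$dx=b(x,u,v)\,dt+\sqrt\nu\,\sigma(x)\,dw,\qquad 0\le\nu\le1,$$

with cost rate $k(x,u,v)$ and discount rate $\alpha(x,u,v)\ge0$. The functions $b,k,\alpha$ are bounded. Let $\mathcal S$ be a finite symmetric set of nonzero integer vectors containing the unit vectors $e_l$. Assume that

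$$\sigma\sigma'(x)=\sum_{z\in\mathcal S}a_z(x)zz',$$

where the $a_z=a_{-z}$ are Lipschitz and strictly positive. Every Lipschitz positive definite $\sigma\sigma'$ has this form: its range lies in the interior of a cone spanned by finitely many $zz'$, and a partition of unity gives the weights.

Put $b_{\pm e_l}=b_l^\pm$, and $b_z=0$ for the other $z$. With $1/h$ an integer and $x=hi$, the approximating chain of the type used in [17] is

$$q_z=\nu a_z+hb_z,\qquad \Delta t_i=\frac{h^2}{\sum_zq_z+h^2\alpha},\qquad p_{i,i+z}=\frac{q_z\Delta t_i}{h^2},\qquad k_i=k\,\Delta t_i.\tag{1.2}$$

The property of (1.2) that we exploit is closeness to a reversible chain. There is a transition matrix $P^0$ with zero diagonal, reversible for a measure $\pi$, such that for all controls

$$p_{ij}=p^0_{ij}(1+\theta_{ij}),\qquad|\theta_{ij}|\le\beta\le\tfrac12,\qquad1-\beta^2\le\sum_jp_{ij}\le1.\tag{1.3}$$

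For (1.2) this holds when $h/\nu$ is small, with $\beta$ of the order of the cell Péclet number $h/\nu$.

Section II compares (1.1) with a monotone procedure over a short time. Section III contains the main result, Theorem 3.1. It states that for discounted lattice games, once $\varepsilon$ exceeds $\beta$ by a polylogarithmic factor, each sweep is worth at least $1/(3\varepsilon)$ steps of the standard Jacobi bound. Section IV treats optional stopping and the ergodic cost for fixed noise.

Several ideas are borrowed. Viewing over-relaxation as a damped evolution goes back to Garabedian [10], and the two energy tests in Section II are standard for damped waves, as in [4]. The monotone procedure is implicit Euler value iteration, which is studied as an algorithm in [7]; here it occurs only in proofs. The use of a strong and a weak norm follows Keller and Liverani [14], the exponential weights follow Davies [6], and Lemma 3.1 is a rough analog of Hamilton's gradient estimate [12]. Our subject is the classical one-vector procedure, and we make no claim that it outperforms multigrid methods such as [1].

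## II. Comparison with a Monotone Procedure

Let $x^n=C^n-\bar C$ and $\Delta x^n=x^{n+1}-x^n$. A difference $T_i(C)-T_i(\bar C)$ lies between the smallest and largest values of $\sum_jp_{ij}(u_i,v_i)(C_j-\bar C_j)$. It is therefore given by a convex combination of the controlled rows. Let $P_n$ be the matrix of the rows obtained in this way in sweep $n$, and $L_n$ its part below the diagonal. Each $P_n$ satisfies (1.3).

Put $\bar r_i=T_i(\bar C)-\bar C_i$. Define $\psi_i(s)=-\bar r_is$ if $\bar C_i+s\in[g_i^-,g_i^+]$, and $\psi_i(s)=\infty$ otherwise. Then $\psi(x)=\sum_i\pi_i\psi_i(x_i)$ is convex and nonnegative, and $\psi(0)=0$. Subtracting the fixed point equation from (1.1) gives

$$\omega^{-1}\Delta x^n=(P_n+V_n-I)x^n+L_n\Delta x^n+f^n-\xi^{n+1},\tag{2.1}$$

where $V_n=0$, $f^n=0$, and $\xi^{n+1}$ is a subgradient of $\psi$ at $x^{n+1}$ in $L^2(\pi)$. The terms $V_n$ and $f^n$ are included for later use. We compare (2.1) with

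$$\varepsilon\Delta y^n=(P_n+V_n-I)y^{n+1}+f^n-\zeta^{n+1},\qquad y^0=x^0,\tag{2.2}$$

where $\zeta^{n+1}$ is a subgradient of $\psi$ at $y^{n+1}$.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(\pi)$, and $|\cdot|_\infty$ for the maximum norm. Set

$$A=I-P^0,\quad\mathcal E(x)=\langle Ax,x\rangle,\quad\|x\|^2=|x|^2+\mathcal E(x)/\beta^2,\quad H(x)=\|x\|^2+2\psi(x)/\beta^2.$$

In the next lemma the ordered state space may be countable, $\pi$ may have infinite mass, and $\psi$ may be any nonnegative convex function with $\psi(0)=0$.

**Lemma 2.1.** *There are absolute constants $\delta_0,K$ with the following property. Let $\beta\le1/2$, $\delta=\beta/\varepsilon\le\delta_0$ and $m=\lceil\varepsilon/\beta^2\rceil$. Let $P_n$ have entries $p^0_{ij}(1+\theta_{ij}^n)$ with $|\theta^n_{ij}|\le\beta$, and row sums within $\beta^2$ of one. Let $V_n$ have norm at most $\beta^2$ on $L^2(\pi)$, and let $|f^n|\le\beta^2\phi$. Put $H_*=H(x^0)+\phi^2$. Then solutions of* (2.1) *and* (2.2) *in $L^2(\pi)$ satisfy*

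$$H(x^n)\le KH_*\quad(n\le m),\tag{2.3}$$

$$|x^m-y^m|^2\le K\delta H_*,\tag{2.4}$$

$$H(x^m)\le K(|x^0|^2+\phi^2+\delta H_*).\tag{2.5}$$

**Proof.** Let $L$ be the part of $P^0$ below the diagonal, so that $P^0=L+L^*$. Put $D_n=P_n+V_n-P^0$. Writing $y_j=(y_j-y_i)+y_i$ in row $i$ and using Schwarz's inequality gives

$$|D_ny|\le\beta\sqrt{2\mathcal E(y)}+2\beta^2|y|\le3\beta^2\|y\|.$$

Equation (2.1) can be rearranged as

$$\varepsilon\Delta x^n+(A-D_n)x^{n+1}+\xi^{n+1}=f^n-G_n\Delta x^n,\tag{2.6}$$

where

$$G_n=\tfrac12(L^*-L)-\tfrac12A+(L-L_n+D_n).$$

The last bracket has norm at most $3\beta$. Equation (2.2) is (2.6) with $G_n=0$.

The skew part of $G_n$ depends on the ordering and is not small. To control it, define

$$\mathcal B(y,z)=\tfrac14\sum_{i<j}\pi_ip^0_{ij}(y_j-y_i)(z_i+z_j).$$

Expanding the products shows that $\frac12\langle(L^*-L)y,z\rangle=\mathcal B(y,z)-\mathcal B(z,y)$. Schwarz's inequality gives $|\mathcal B(y,z)|\le\frac\beta2\|y\|\,|z|$ and $|\langle Ay,z\rangle|\le\sqrt2\beta|y|\,\|z\|$. Hence, for every ordering,

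$$\langle G_ny,y\rangle\ge-\tfrac12\mathcal E(y)-3\beta|y|^2,\qquad|\langle G_ny,z\rangle-\mathcal B(y,z)|\le5\beta|y|\,\|z\|.\tag{2.7}$$

Let $\mu=\beta^2/\varepsilon$, so that $\mu\le\delta_0$ and $1\le m\mu\le2$. Take the inner product of (2.6) with $\Delta x^n$. Use (2.7), the convexity of $\psi$, and the identity

$$2\langle Ax^{n+1},\Delta x^n\rangle=\mathcal E(x^{n+1})-\mathcal E(x^n)+\mathcal E(\Delta x^n).$$

The result is

$$(\varepsilon-3\beta)|\Delta x^n|^2+(\tfrac12\mathcal E+\psi)(x^{n+1})-(\tfrac12\mathcal E+\psi)(x^n)\le\beta^2(3\|x^{n+1}\|+\phi)|\Delta x^n|.$$

Also $|x^{n+1}|^2-|x^n|^2\le|\Delta x^n|^2/(2\mu)+2\mu|x^{n+1}|^2$. For $\delta_0\le1/12$ these give

$$H(x^{n+1})-H(x^n)+|\Delta x^n|^2/(2\mu)\le K\mu\,(H(x^{n+1})+\phi^2).$$

For small $\delta_0$, Gronwall's lemma and Schwarz's inequality yield

$$H(x^n)\le K(H(x^l)+\phi^2)\quad(l\le n\le m),\qquad\sum_{n<m}|\Delta x^n|\le KH_*^{1/2}.\tag{2.8}$$

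This proves (2.3). The same bounds hold for $y^n$.

Let $z^n$ be either $x^n$ or $x^n-y^n$. For $l\le m$, summation by parts gives

$$\sum_{n<l}\mathcal B(\Delta x^n,z^{n+1})=\mathcal B(x^l,z^l)-\mathcal B(x^0,z^0)-\sum_{n<l}\mathcal B(x^n,\Delta z^n).$$

By (2.7) and (2.8), it follows that

$$\frac1\varepsilon\Big|\sum_{n<l}\langle G_n\Delta x^n,z^{n+1}\rangle\Big|\le K\delta H_*.\tag{2.9}$$

First take $z^n=x^n-y^n$. Subtract the two equations and take the inner product with $z^{n+1}/\varepsilon$. Since $\langle\xi^{n+1}-\zeta^{n+1},z^{n+1}\rangle\ge0$,

$$\tfrac12(|z^{n+1}|^2-|z^n|^2)\le K\mu|z^{n+1}|^2-\langle G_n\Delta x^n,z^{n+1}\rangle/\varepsilon.$$

Summing, and using (2.9) and Gronwall's lemma, proves (2.4).

Finally, take the inner product of (2.6) with $x^{n+1}/\varepsilon$, and use $\langle\xi^{n+1},x^{n+1}\rangle\ge\psi(x^{n+1})$. This gives

$$\tfrac12(|x^{n+1}|^2-|x^n|^2)+\tfrac\mu2H(x^{n+1})\le K\mu(|x^{n+1}|^2+\phi^2)-\langle G_n\Delta x^n,x^{n+1}\rangle/\varepsilon.$$

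As before, $\mu\sum_{l=1}^mH(x^l)\le K(|x^0|^2+\phi^2+\delta H_*)$. Averaging the first inequality of (2.8) over $l$, with $n=m$, proves (2.5). ■

## III. The Discounted Cost Problem

A block of $m$ sweeps imitates $\beta^{-2}$ Jacobi steps, with relative error $\sqrt\delta$. For small noise, the discount gained in a block is only of order $\nu$. Simply adding the errors would therefore force $\delta$ to be a power of $\nu$. We will show instead that the error at each state is small compared with the distance from the iterate to a bound on its maximum. Errors of this kind do not destroy the maximum principle.

The assumptions are as follows, with a constant $B\ge1$.

**(A1)** The states are the points of $\mathbb Z^d$ modulo $N_0$, in any order, where $N_0>2\max_{\mathcal S}|z|$. There are weights $c_{ij}=c_{ji}$, lying in $[1/B,B]$ for $j-i\in\mathcal S$ and zero otherwise, such that $p^0_{ij}=c_{ij}/c_i$ with $c_i=\sum_jc_{ij}$. The mean step satisfies $|\sum_zzp^0_{i,i+z}|\le B\beta$.

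**(A2)** Condition (1.3) holds, and $0<\lambda\le1-\sum_jp_{ij}\le B\lambda$ for all states and controls.

**(A3)** There is no stopping off $\partial$. For $i\in\partial$ and $1\le R\le1/\beta$, the periodic extension of $\partial$ has at least $R^d/B$ points within distance $R$ of $i$. The set $\partial$ may be empty.

The standard bound for the Jacobi procedure under (A2) is $(1-\lambda)^n$. Until the end of the proof of Theorem 3.1, $K$ denotes constants depending only on $d,\mathcal S,B$.

**Theorem 3.1.** *Assume* (A1)–(A3). *There are $K_0,\kappa_0,K$, depending only on $d,\mathcal S,B$, such that if*

$$\beta\,\big[K_0\log(e\beta^2/\lambda)\big]^{\kappa_0}\le\varepsilon\le\tfrac12,\tag{3.1}$$

*then the procedure* (1.1) *satisfies, for all $n$,*

$$|C^n-\bar C|_\infty\le K\beta^{-1-d/2}\exp\Big(-\frac{\lambda n}{3\varepsilon}\Big)|C^0-\bar C|_\infty.$$

The proof needs some preparation. Extend all vectors and matrices periodically to $\mathbb Z^d$, and order the points first by the state that they represent. Then (2.1) remains valid. Let $\mathbf e$ be the vector of ones.

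**Estimates for the reference chain.** Let $Z_t$ be the chain on $\mathbb Z^d$ with generator $P^0-I$, and $p_t(i,j)$ its transition function. By (A1), the weighted graph satisfies volume doubling and the Poincaré inequality. Delmotte's theorem [8] therefore gives two-sided Gaussian bounds and the parabolic Harnack inequality. We use the bounds in the form

$$\begin{aligned}p_t(i,j)&\le Kt^{-d/2}\exp(-|i-j|/R+Kt/R^2),&&R\ge1,\\p_t(i,j)&\ge K^{-1}t^{-d/2}\exp(-K|i-j|^2/t),&&t\ge\max\{1,|i-j|\}.\end{aligned}\tag{3.2}$$

Suppose that $U\ge0$ solves $\partial_tU=(P^0-I)U$ during $[t-4R^2,t]$, at the points within $2R$ of $i$. Applying the Harnack inequality along a chain of order $R^2/s$ cylinders gives

$$U(t-s,j)\le e^{K_HR^2/s}\,U(t,i),\qquad|j-i|\le R,\quad K_HR\le s\le R^2,\tag{3.3}$$

with $K_H$ depending only on $d,\mathcal S,B$.

**The scales.** An exponent $\kappa\ge1$, depending only on $d,\mathcal S,B$, will be fixed in Lemma 3.1. Set

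$$\kappa_0=5\kappa+5,\qquad Q=K_0\log(e\beta^2/\lambda),\qquad r=\beta^{-1}Q^{-\kappa-2},\qquad J=\lceil Q^{2\kappa+1}\rceil.$$

Since $\lambda\le\beta^2$, we have $Q\ge K_0$. The constant $K_0$ is chosen last, so $Q$ may be assumed large. By (3.1), $r\ge\varepsilon r\ge Q^{4\kappa+3}$.

Normalize $\pi$ by $\pi_j=c_jr^{-d}$. For a center $i$, define the weight

$$w_j=\exp\Big(-2\sqrt{1+|j-i|^2/r^2}\Big).$$

For $z\in\mathcal S$, the ratio $w_j/w_{j+z}$ is one, plus a linear function of $z$ of size $O(1/r)$, plus $O(1/r^2)$. The mean step of $P_n$ is $O(\beta)$, and $\beta\le1/r$. Hence the matrices with entries $w_j(P_n)_{jl}/w_l$ satisfy the hypothesis of Lemma 2.1 with $\beta$ replaced by $\beta_*=K_*/r$, for a fixed $K_*\ge2$.

Use $\beta_*$ in the definition of $\|\cdot\|$, and put

$$|x|_{(i)}=|wx|,\quad\|x\|_{(i)}=\|wx\|,\quad\delta=\beta_*/\varepsilon,\quad m=\lceil\varepsilon/\beta_*^2\rceil,\quad\bar\lambda=1-(1+\lambda/\varepsilon)^{-m}.$$

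Then $m$ is large and $m/\varepsilon$ is comparable to $r^2$. For large $K_0$,

$$J\sqrt\delta\le KQ^{-1/2},\qquad\frac{2m\lambda}{3\varepsilon}\le\bar\lambda\le\frac{m\lambda}\varepsilon,\qquad J\bar\lambda\le KQ^{-3},\qquad\bar\lambda\ge8e^{-Q}.\tag{3.4}$$

The last inequality holds because $\bar\lambda\ge(\lambda/\beta^2)Q^{-2\kappa-4}/K$.

**The monotone procedure.** Obtain $\tilde P_n$ from $P_n$ by replacing each row on $\partial$ with a self-transition of probability $1-\lambda$. Define

$$R_n=\varepsilon\big((1+\varepsilon)I-\tilde P_n\big)^{-1},\qquad\Phi_k=R_{(k+1)m-1}\cdots R_{km}.$$

For data vanishing on $\partial$, and $V_n=0$, $f^n=0$, equation (2.2) reads $y^{n+1}=R_ny^n$. The $\Phi_k$ are nonnegative, and

$$(1-K\bar\lambda)\mathbf e\le\Phi_k\mathbf e\le(1-\bar\lambda)\mathbf e.\tag{3.5}$$

Since $R_n=\int_0^\infty\varepsilon e^{-\varepsilon t}e^{t(\tilde P_n-I)}dt$, a product of $n$ of these matrices maps $f$ to

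$$E_i\big[\Lambda f(Z_{\tau\wedge\tau_\partial})\big].\tag{3.6}$$

Here $\tau$ is a sum of $n$ independent exponential times of rate $\varepsilon$, independent of $Z$, and $\tau_\partial$ is the hitting time of $\partial$. The weight $\Lambda$ has one factor for each jump before $\tau$. The factor is the appropriate $1+\theta$ up to time $\tau_\partial$, and $1-\lambda$ afterwards.

Let $E'$ denote expectation given the exponential times. Then $E'\Lambda\le1$. By (1.3), the logarithm of each factor is bounded by $2\beta$, and its conditional mean by $2\beta^2$, in absolute value. Hoeffding's lemma, followed by averaging over the Poisson number of jumps, gives

$$E'\Lambda^p\le\exp(Kp^2\beta^2\tau),\qquad1\le|p|\le1/\beta.\tag{3.7}$$

For one block, $\tau$ has a gamma law with large shape parameter $m$ and mean comparable to $r^2$. Thus $E\Lambda^2$ and $E\Lambda^{-1}$ are at most $K$. Also, (3.2) with $R=r/4$ gives $P_i(Z_\tau=j)\le Kr^{-d}e^{-4|i-j|/r}$. By Schwarz's inequality,

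$$|(\Phi_kx)_i|\le K|x|_{(i)}\qquad\text{if }x=0\text{ on }\partial.\tag{3.8}$$

Call a positive vector $f$ *regular* if $f_j\le Ke^{|i-j|/r}f_i$ for all $i,j$. For such a vector,

$$|f|_{(i)}\le Kf_i,\qquad\Phi_kf\ge f/K.\tag{3.9}$$

The first inequality follows by summation. For the second, let $\Omega$ be the event that $Z$ stays within $Kr$ of $i$ up to time $\tau$. Doob's inequality gives $P(\Omega)\ge1/2$ for large $K$, and then $E[\Lambda I_\Omega]\ge P(\Omega)^2/E\Lambda^{-1}\ge1/K$.

**Lemma 3.1.** *Let $e^{-Q}\le f\le1$, with $f\ge1/2$ on $\partial$. Then $\Phi_{l+J-1}\cdots\Phi_lf$ is regular, with a constant depending only on $d,\mathcal S,B$.*

**Proof.** We first remove the controls. In (3.6), $\tau$ has mean $t_*=mJ/\varepsilon$, where

$$r^2Q^{2\kappa+1}/K\le t_*\le K\beta^{-2}Q^{-3}.$$

Chernoff's bound gives $P(\tau\notin[t_*/2,2t_*])\le2e^{-mJ/6}\le e^{-Q}$. Put $F=f(Z_{\tau\wedge\tau_\partial})$. Since $F\le1$, Hölder's inequality gives

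$$E'[\Lambda F]\le(E'\Lambda^Q)^{1/Q}(E'F)^{1-1/Q},\qquad E'F\le(E'[\Lambda F])^{1-1/Q}(E'\Lambda^{1-Q})^{1/Q}.$$

Use (3.7) and $E'F\ge e^{-Q}$. It follows that $E'[\Lambda F]$ and $E'F$ are within a factor $K$ of each other when $\tau\le2t_*$. The exceptional values of $\tau$ contribute at most $e^{-Q}$ to (3.6). So (3.6) is within a factor $K$ of

$$E\big[U(\tau,i);\ t_*/2\le\tau\le2t_*\big],\qquad\text{where }U(t,i)=E_if(Z_{t\wedge\tau_\partial}).$$

It suffices to prove that, for $t\in[t_*/2,2t_*]$,

$$U(t,j)\le KU(t,i)\qquad\text{when }|i-j|\le r\sqrt Q/K.\tag{3.10}$$

Indeed, for large $Q$, applying (3.10) repeatedly along a segment gives regularity.

Suppose that $i$ is within $\sqrt{t_*}$ of $\partial$. Then (A3) and (3.2) give $U(t,i)\ge\frac12P_i(Z_t\in\partial)\ge1/K$. Since $U\le1$, (3.10) holds.

Otherwise $U$ solves the heat equation within $\sqrt{t_*}$ of $i$. For $Q\le R\le\sqrt{t_*}/8$, define

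$$\ell(R)=\log\sup\{U(t',j)/U(t,i):\ t-R^2\le t'\le t,\ |j-i|\le R\}.$$

Then $\ell(R)\le Q$. Suppose that $\ell=\ell(R)\ge4K_H$, and set $s=2K_HR^2/\ell$. Then $K_HR\le s\le R^2/2$.

Take $(t',j)$ in the cylinder that defines $\ell(R/2)$. Run $Z$ from $j$ for time $s$, or until it has moved more than $R/3$. The steps are bounded, the mean step is at most $B\beta$, and $\beta R$ is small. The exponential martingale inequality therefore bounds the probability of stopping early by $Ke^{-R^2/(Ks)}$.

If the run stops early, it does so in the larger cylinder, where $U\le e^\ell U(t,i)$. If not, (3.3) bounds the final value of $U$ by $e^{\ell/2}U(t,i)$. By optional sampling,

$$e^{\ell(R/2)}\le e^{\ell/2}+Ke^{(1-1/K)\ell}.$$

Thus there are $\ell_0$ and $\rho_0<1$, depending only on $d,\mathcal S,B$, such that $\ell(R/2)\le\rho_0\ell(R)$ whenever $\ell(R)\ge\ell_0$. We may take $\ell_0\ge1$.

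Fix $\kappa\ge1$ with $\rho_0^\kappa\le1/2$. Start from $R=\sqrt{t_*}/8$ and halve the radius $\lceil\kappa\log_2Q\rceil$ times. At the end, $\ell\le\ell_0$. All the radii used are at least $\sqrt{t_*}Q^{-\kappa}/16\ge r\sqrt Q/K\ge Q$. This proves (3.10). ■

**Proof of Theorem 3.1.** We may suppose that $x^0\ne0$. Define

$$X^k=x^{km},\quad Y^0=X^0,\quad Y^{k+1}=\Phi_kX^k,$$

$$M_k=2r|x^0|_\infty(1-\bar\lambda/2)^k,\qquad\Gamma^k=M_k\mathbf e-Y^k.$$

Both $X^k$ and $Y^k$ vanish on $\partial$. The vector $\Gamma^k$ is the gap to the proposed bound $M_k$.

*Step 1. Local estimates.* By mollifying an indicator function, choose $0\le\chi\le1$ that vanishes on $\partial$, equals one beyond distance $3r$ from $\partial$, and has first and second derivatives of sizes $O(1/r)$ and $O(1/r^2)$. Let $\eta$ be $\bar\lambda\mathbf e$ plus the indicator of the points within $4r$ of $\partial$. Then

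$$|((P_n-I)\chi)_j|\le Kr^{-2}\eta_j,\qquad\|\mathbf e-\chi\|_{(i)}\le K|\eta|_{(i)}.$$

On block $k$, apply Lemma 2.1 to $w(x^n-M_k\chi)$, using the conjugated matrices and $f^n=M_kw(P_n-I)\chi$. Here $\psi$ is zero on the vectors vanishing on $\partial$ and infinite elsewhere, and we may take $\phi=KM_k|\eta|_{(i)}$. Replacing $\chi$ by $\mathbf e$ in the conclusions gives

$$|X^{k+1}-Y^{k+1}|_{(i)}\le K\sqrt\delta\big(\|X^k-M_k\mathbf e\|_{(i)}+M_k|\eta|_{(i)}\big),\tag{3.11}$$

$$\begin{aligned}\|X^{k+1}-M_{k+1}\mathbf e\|_{(i)}\le K\big(&|X^k-M_k\mathbf e|_{(i)}+M_k|\eta|_{(i)}\\&+\sqrt\delta\,\|X^k-M_k\mathbf e\|_{(i)}\big).\end{aligned}\tag{3.12}$$

*Step 2. The induction hypothesis.* Put

$$F^k=M_{k+1}\mathbf e-M_k\Phi_k\mathbf e,\qquad\hat\Gamma^{k+1}=\Phi_k\Gamma^k+F^k.$$

By (3.5), the entries of $F^k$ lie in $[\bar\lambda M_k/2,K\bar\lambda M_k]$. From the definitions,

$$\Gamma^{k+1}=\hat\Gamma^{k+1}-\Phi_k(X^k-Y^k).\tag{3.13}$$

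We claim that there are constants $K_1,K_2$ such that, for all $i$ and $k$,

$$\begin{aligned}&\text{(a)}\quad|\Gamma_i^k-\hat\Gamma_i^k|\le\hat\Gamma_i^k/(2J)\qquad(k\ge1),\\&\text{(b)}\quad\|X^k-M_k\mathbf e\|_{(i)}\le K_1\Gamma_i^k,\\&\text{(c)}\quad|X^k-Y^k|_{(i)}\le K_2\sqrt\delta\,\Gamma_i^k.\end{aligned}$$

Once the $P_n$ are fixed, (2.1) is linear, so $-x^n$ also solves it. We prove the claim for $x^n$ and $-x^n$ together. In what follows, $K$ does not depend on $K_1,K_2$.

For $k=0$, the entries of $\Gamma^0$ lie in $[M_0/2,3M_0/2]$, and $\|X^0\|_{(i)}\le Kr|x^0|_\infty$. So (b) holds if $K_1$ is large, and (c) is trivial. Assume the claim through index $k$.

*Step 3. The gap is regular.* Successive use of (a) gives $\Gamma^l\ge(\bar\lambda M_l/4)\mathbf e$ for $l\le k$. Positivity of the gap for $-x^n$ gives $\Gamma^l\le2M_l\mathbf e$. Also $\Gamma^l=M_l$ on $\partial$. By (3.4), $\Gamma^l/(2M_l)$ satisfies the hypothesis of Lemma 3.1.

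Let $l=\max\{k-J,0\}$. Iterating (a) at most $J$ times shows that, entry by entry, $\Gamma^k$ is within a factor 2 of

$$\Phi_{k-1}\cdots\Phi_l\Gamma^l+\sum_{n=l}^{k-1}\Phi_{k-1}\cdots\Phi_{n+1}F^n.$$

By (3.4) and (3.5), each product here has row sums in $[1/2,1]$. Hence the entries of each term in the sum are within a factor $K$ of one another. The same is true of the first term if $k<J$. If $k\ge J$, the first term is regular by Lemma 3.1. Therefore $\Gamma^k$ is regular, with a constant independent of $k$.

Regularity and the boundary values give $\Gamma^k_j\ge M_k/K$ within $4r$ of $\partial$. Thus $M_k\eta\le K\Gamma^k$. From (3.9),

$$|\Gamma^k|_{(i)}+M_k|\eta|_{(i)}\le K\Gamma_i^k,\qquad\Gamma^k\le K\hat\Gamma^{k+1}.\tag{3.14}$$

*Step 4. Closing the induction.* By (3.13), (3.8), (c) and (3.14),

$$|\Gamma_i^{k+1}-\hat\Gamma_i^{k+1}|\le KK_2\sqrt\delta\,\hat\Gamma_i^{k+1}.$$

So (a) holds at $k+1$ if $KK_2J\sqrt\delta\le1/2$. In that case $\Gamma^k\le K\Gamma^{k+1}$.

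Next, $X^k-M_k\mathbf e=(X^k-Y^k)-\Gamma^k$, so that $|X^k-M_k\mathbf e|_{(i)}\le(K+K_2\sqrt\delta)\Gamma_i^k$. Substituting in (3.11) and (3.12) yields

$$|X^{k+1}-Y^{k+1}|_{(i)}\le K(K_1+1)\sqrt\delta\,\Gamma_i^{k+1},$$

$$\|X^{k+1}-M_{k+1}\mathbf e\|_{(i)}\le K\big(1+(K_1+K_2)\sqrt\delta\big)\Gamma_i^{k+1}.$$

Choose $K_1\ge2K$, and then $K_2=K(K_1+1)$. Finally, using (3.4), take $K_0$ so large that $(K_1+K_2)\sqrt\delta\le1$ and $KK_2J\sqrt\delta\le1/2$. The claim follows.

*Step 5. Conclusion.* By (b), $\|X^k\|_{(i)}\le KM_k$. Applying (2.3) to $wx^n$ gives $\|x^n\|_{(i)}\le KM_k$ for $km\le n\le(k+1)m$. Hence $|x_i^n|\le Kr^{d/2}M_k$. By (3.4), $M_k\le Kr|x^0|_\infty e^{-\lambda n/(3\varepsilon)}$. Since $r\le1/\beta$, the theorem is proved. ■

**Diffusion games at every noise level.** Return to the chain (1.2), with $\alpha$ bounded away from zero and no optional stopping. Let $\partial$ consist of the grid points in a fixed closed set, possibly empty. Suppose that each point of this set is the vertex of a cone, of fixed height and opening, that is contained in the set.

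**Theorem 3.2.** *Under these conditions there are $K$ and $\kappa_0$, independent of $h$ and $\nu$, with the following property. For all small $h$ and all $\nu\in[0,1]$, there is an $\omega\in[1,2)$ such that, for every ordering,*

$$|C^n-\bar C|_\infty\le Kh^{-1-d/2}\exp\Big(-\frac{nh}{K\log^{\kappa_0}(2/\max\{\nu,h\})}\Big)|C^0-\bar C|_\infty.$$

**Proof.** The row sums are at most $1-\lambda$, with $\lambda=h^2/(K(\nu+h))$. For $\omega=1$, a sweep contracts the error by $1-\lambda$ [15, Section II]. This settles the case $\nu<h$.

Let $\nu\ge h$, and set $c_{i,i+z}=a_z(hi+hz/2)$ and $\beta=Kh/\nu$ with $K$ large. Then $\lambda/\beta$ is comparable to $h$, and $\beta^2/\lambda$ is comparable to $1/\nu$. If $\beta\le1/2$, the Lipschitz property of the $a_z$ gives (A1) and (A2), and the cone condition gives (A3), with $B$ independent of $h,\nu$.

If the left side of (3.1) is at most $1/2$, take it as $\varepsilon$ and apply Theorem 3.1. Otherwise take $\omega=1$. In that case $\lambda\ge\frac12(\lambda/\beta)[K_0\log(e\beta^2/\lambda)]^{-\kappa_0}$, which gives the stated rate. ■

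**Discussion of (3.1).** Apart from the logarithm, neither the condition nor the resulting rate can be improved for the class of Theorem 3.1. A constant drift suffices to show this.

**Theorem 3.3.** *Let $d=1$, let $N_0$ be a multiple of 4, and let $\partial$ be empty. Let $p_{i,i\pm1}=(1-\lambda)(1\pm\beta/2)/2$, where $0<\lambda\le\beta^2\le1/4$. Order the even states before the odd ones. Then the iteration matrix of* (1.1) *has spectral radius greater than one if $\varepsilon\le\beta/6$. Its spectral radius is at least $1-48\lambda/\beta$ for every $\omega\in(0,2)$.*

**Proof.** The matrix is consistently ordered. By Young's relation [19], if $\varrho$ is an eigenvalue of $P$, then the roots $s$ of

$$(s+\omega-1)^2-s\omega^2\varrho^2=0\tag{3.15}$$

are eigenvalues of the iteration matrix.

The Fourier mode of period 4 has $\varrho^2=-(1-\lambda)^2\beta^2/4$. At $s=-1$ the left side of (3.15) equals $\omega^2(4\varepsilon^2+\varrho^2)$, which is negative if $\varepsilon\le\beta/6$. There is then a root below $-1$.

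For $\varepsilon>\beta/6$, it suffices to bound the radius below by $1-8\lambda/\varepsilon$, and we may suppose that this number is positive. If $\varepsilon^2<2\lambda$, the product of the roots shows that the radius is at least $|\omega-1|\ge1-4\varepsilon\ge1-8\lambda/\varepsilon$.

If $\varepsilon^2\ge2\lambda$, take $\varrho=1-\lambda$. Then $s=(1-t)^2$ is a root when

$$t^2/2-\varepsilon t(2-t)+\lambda(1-t)=0.$$

The left side is positive at $t=0$ and nonpositive at $t=2\lambda/\varepsilon$. So there is a root $s\ge1-4\lambda/\varepsilon$. ■

**Momentum.** Consider the iteration $C^{n+1}=\omega T(C^n)+(1-\omega)C^{n-1}$, with the boundary values held fixed. This is momentum value iteration [11]. For nearest-neighbor chains with $N_0$ even, it splits, according to the parity of $n+i_1+\dots+i_d$, into two runs of (1.1) with checkerboard orderings. Theorem 3.1 therefore gives its global accelerated convergence for these games, with $\omega$ chosen by (3.1).

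## IV. Optional Stopping and the Ergodic Cost Problem

In this section the chain is (1.2) with $\nu>0$ fixed. Constants may depend on the data, including $\nu$, but not on $h$, $\varepsilon$ or the ordering. Use the reference chain of Theorem 3.2 on the torus, with $\pi$ normalized to be a probability, and write $\pi(x)=\sum_i\pi_ix_i$. Let $\beta=Kh$, and take $\delta$ and $m$ as in Lemma 2.1.

For one block, the time $\tau$ has mean comparable to $h^{-2}$. Summing (3.2) over the periodic copies of a state shows that $P_i(Z_\tau=j)$ is comparable to $\pi_j$. So, for the block matrices formed without a boundary, (3.6), (3.7) and Schwarz's inequality give

$$|\Phi_kx|_\infty\le K|x|,\qquad(\Phi_kf)_i\ge\pi(f)^2/K\quad(0\le f\le1).\tag{4.1}$$

**Optional stopping problems.** No regularity is now required of $g^\pm$ or of $\partial$, and $\alpha$ may vanish.

**Theorem 4.1.** *Suppose that the mean number of steps until the chain is killed by discounting or reaches $\partial$ is $O(h^{-2})$, uniformly in the initial state and the (possibly time-dependent) controls. Let $C^0$ and the finite values of $g^\pm$ be bounded uniformly in $h$. Then there is $K$ such that, for $Kh\le\varepsilon\le1/2$ and every ordering,*

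$$|C^n-\bar C|_\infty\le Kh^{-1-d/2}\exp\big(-nh^2/(K\varepsilon)\big).$$

*In particular, $\varepsilon=Kh$ gives Young's rate.*

**Proof.** Here form $\tilde P_n$, and hence $R_n$ and $\Phi_k$, by setting the rows on $\partial$ to zero. By Markov's inequality, a product of $s$ matrices $\tilde P_n$ has maximum norm at most $2(1-\lambda)^s$, with $\lambda=h^2/K$. It follows that $\bar C$ exists, is unique, and is bounded uniformly in $h$.

Expand each $R_n$ in powers of $\tilde P_n$. A product of $n$ of them then has maximum norm at most $2(1+\lambda/\varepsilon)^{-n}$. Together with the first bound of (4.1), this shows that a product of $k$ blocks has norm at most $K\rho^k$ on $L^2(\pi)$, for a constant $\rho<1$.

Equation (2.2) is solvable, since each step is a fixed point problem for a contraction. Moreover $\zeta_i^{n+1}y_i^{n+1}\ge0$. Writing $[y]$ for the vector of absolute values, we obtain $[y^{n+1}]\le R_n[y^n]$.

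Let $X^k=x^{km}$ and $E_k=H(X^k)^{1/2}$. By (2.4), $[X^{k+1}]$ is at most $\Phi_k[X^k]$ plus a vector of norm at most $K\sqrt\delta E_k$. Iterating this, and using (2.5), gives

$$|X^k|\le K\rho^kE_0+K\sqrt\delta\sum_{l<k}\rho^{k-1-l}E_l,\qquad E_{k+1}\le K|X^k|+K\sqrt\delta E_k.\tag{4.2}$$

If $\delta$ is below a small constant, induction gives $E_k\le4K^2((1+\rho)/2)^kE_0$. To finish, use (2.3), $E_0\le K/h$, and $|x|_\infty\le Kh^{-d/2}|x|$. ■

**The ergodic cost.** Now let $\alpha=0$, with no boundary and no stopping. Define

$$T_i(W;\gamma)=\sup_{v_i}\inf_{u_i}\Big[\sum_jp_{ij}W_j+(k-\gamma)\Delta t_i\Big].$$

The equation for the average cost $\bar\gamma$ per unit of interpolated time is $\bar W=T(\bar W;\bar\gamma)$; see [16], [17].

We do not use the normalization in [15, (3.8)]. It subtracts the cost estimate only on the transitions with $j\ge i$, and this can change the limit. For example, with two states, all transition probabilities $1/2$ and unit costs, its fixed point has $W_{j_0}=4/3$, while the average cost is 1.

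Instead, fix a gain $\vartheta>0$. In sweep $n$, apply (1.1) to $W^n$ with the maps $T_i(\cdot\,;\gamma_n)$, where $\gamma_n=\vartheta\pi(W^n)$.

**Theorem 4.2.** *For each sufficiently small $\vartheta$, independent of $h$, there is $K$ such that the following holds for $Kh\le\varepsilon\le1/2$ and every ordering. The pair $(W^n,\gamma_n)$ converges to a solution $(\bar W,\bar\gamma)$ of the ergodic equation, and*

$$|W^n-\bar W|_\infty+|\gamma_n-\bar\gamma|\le Kh^{-1-d/2}\exp\big(-nh^2/(K\varepsilon)\big)|W^0-\bar W|_\infty.$$

**Proof.** The difference of two runs satisfies (2.1) with $\psi=0$, $f^n=0$, stochastic matrices $P_n$, and $V_nx=-\vartheta\pi(x)t^n$. The entries of $t^n$ are convex combinations of the $\Delta t_i$, so they are comparable to $h^2$. Lemma 2.1 applies for small $\vartheta$.

Consider (2.2) over one block. Taking its inner product with $y^{n+1}$, as in Lemma 2.1, gives $|\pi(y^n)|\le|y^n|\le K|y^0|$. Solving it gives

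$$y^m=\Phi_0y^0-\sum_{n<m}\pi(y^{n+1})s^n,\qquad s^n=(\vartheta/\varepsilon)R_{m-1}\cdots R_nt^n\ge0.\tag{4.3}$$

The entries of $\sum_ns^n$ lie in $[\vartheta/K,K\vartheta]$. By (4.1), $|y^m|_\infty\le K|y^0|$.

Let $\operatorname{osc}y=\max_iy_i-\min_iy_i$. Apply the second bound of (4.1) to $f$ or to $\mathbf e-f$, whichever has the larger mean. This shows that $\Phi_0$ reduces the oscillation by a factor $1-1/K$.

The analog of (4.3) at intermediate times shows that $\pi(y^{n+1})$ differs from each entry of $\Phi_0y^0$ by at most $\operatorname{osc}y^0+K\vartheta|y^0|_\infty$. Therefore, with $K$ independent of $\vartheta$,

$$\operatorname{osc}y^m\le(1-1/K)\operatorname{osc}y^0+K\vartheta|y^0|_\infty,$$

$$|y^m|_\infty\le(1-\vartheta/K+K\vartheta^2)|y^0|_\infty+K\vartheta\operatorname{osc}y^0.$$

For small $\vartheta$, each block thus contracts the norm $|y|_\infty+\sqrt\vartheta\operatorname{osc}y$ by the factor $\rho=1-\vartheta/(2K)$. Since $|y^m|_\infty\le K|y^0|$, a product of $k$ blocks has norm at most $K\rho^k$ on $L^2(\pi)$.

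Now (4.2) holds as before, and gives the stated bound for the difference of two runs. In particular, a power of the sweep map is a contraction. The unique fixed point $\bar W$ of the sweep map solves the ergodic equation, with $\bar\gamma=\vartheta\pi(\bar W)$. ■

## V. Conclusions

Over-relaxation keeps its classical gain in the order of convergence when two opposing players control the drift, whatever fixed ordering is used. For discounted lattice games, the restriction on $\omega$ found from a constant drift is also sufficient for arbitrary controlled drifts, up to a polylogarithmic factor. This gives order $1/h$ sweeps, up to logarithms, for all noise levels between zero and one.

The results do not cover general controlled covariances, or orderings that change between sweeps. For optional stopping and the ergodic cost, they are proved only for fixed noise. We have not computed the constants, and we do not know whether the logarithm in (3.1) can be removed.

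## References

[1] M. Akian and S. Detournay. Multigrid methods for two-player zero-sum stochastic games. *Numer. Linear Algebra Appl.*, 19:313–342, 2012.

[2] M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427.

[3] E.F.F. Botta and A.E.P. Veldman. On local relaxation methods and their application to convection-diffusion equations. *J. Comput. Phys.*, 48:127–149, 1982.

[4] J. Calder and A. Yezzi. PDE acceleration: A convergence rate analysis and applications to obstacle problems. arXiv:1810.01066.

[5] C.W. Cryer. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control*, 9:385–392, 1971.

[6] E.B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109:319–333, 1987.

[7] N. De La Vega and A.-m. Farahmand. Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.

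[8] T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoamericana*, 15:181–232, 1999.

[9] H.C. Elman and G.H. Golub. Line iterative methods for cyclically reduced discrete convection-diffusion problems. *SIAM J. Sci. Stat. Comput.*, 13:339–363, 1992.

[10] P.R. Garabedian. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.*, 10:183–185, 1956.

[11] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963.

[12] R.S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1:113–126, 1993.

[13] W. Kahan. *Gauss-Seidel Methods of Solving Large Systems of Linear Equations*. PhD thesis, University of Toronto, 1958.

[14] G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 28:141–152, 1999.

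[15] H.J. Kushner. The Gauss-Seidel numerical procedure for Markov stochastic games. *IEEE Trans. Automat. Control*, 49, 2004.

[16] H.J. Kushner. Numerical approximations for stochastic differential games: The ergodic case. *SIAM J. Control Optim.*, 42:1911–1933, 2003.

[17] H.J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer-Verlag, New York, second edition, 2001.

[18] H.J. Kushner and A.J. Kleinman. Accelerated procedures for the solution of discrete Markov control problems. *IEEE Trans. Automat. Control*, 16:147–152, 1971.

[19] D.M. Young. *Iterative Solution of Large Linear Systems*. Academic Press, New York, 1971.
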